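\documentclass{article}

\usepackage[margin=1.2in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{booktabs}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]

\newcommand{\header}[1]{\vspace{1mm}\noindent\textbf{#1}.}
\newcommand{\headerl}[1]{\vspace{1mm}\noindent\textit{#1}.}
\newcommand{\Dret}{\mathcal{D}_{ret}}
\newcommand{\Dval}{\mathcal{D}_{val}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\push}{\operatorname{push}}
\newcommand{\pop}{\operatorname{pop}}
\newcommand{\ip}[2]{\langle #1,\, #2\rangle}

\title{Simplifying Data Importance Learning for\\ Retrieval-Augmented Models via a Stack}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

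\begin{abstract}
The gradient of the multilinear extension of a model's utility measures how much each data point in a retrieval corpus helps the model. Lyu et al.\ (2023) showed that this gradient can be computed \textit{exactly} in \textit{polynomial time} for additive top-$K$ utilities. With $M$ data points, $N$ validation tuples and $V$ possible utility values, their algorithm takes time $\cO(N(M\log M+MK^2+MKV))$. In this paper, we give a short proof of their theorem that counts no subsets and distinguishes no cases. Top-$K$ retrieval amounts to pushing the available data points, worst first, onto a stack of depth $K$. A push is an affine map, so the same program run with fractional pushes evaluates the multilinear extension, and a pass of fractional pops differentiates it. The proof allows arbitrary real utilities and yields the better bound $\cO(N(M\log M+MK))$. We also recover the $\epsilon$-approximation whose cost is independent of the corpus size.
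\end{abstract}

\section{Introduction}

A retrieval-augmented model answers a query from the $K$ data points that its retriever ranks highest in a corpus. Unreliable data points lead to wrong answers, so it is useful to learn which ones to keep. Lyu et al.~\cite{lyu2023} do this by giving each data point a probability of being kept and optimizing these probabilities with a gradient method.

\header{Data importance for additive utility functions} Let $\Dret=\{d_1,\dots,d_M\}$ be the retrieval corpus and $\Dval$ a validation set of $N$ tuples. Each tuple $x$ ranks the corpus by the retriever's scores, with ties broken by a fixed order. It also assigns each data point $d$ a real number $u_x(d)$, the utility of the answer generated from $d$. For $\cS\subseteq\Dret$, let $\operatorname{top}_x(\cS)$ consist of the $\min(K,|\cS|)$ best-ranked members of $\cS$. The \textit{additive utility function}~\cite{jia2019,lyu2023} and its \textit{multilinear extension}~\cite{owen1972} are
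\begin{align}
U_x(\cS)&:=\frac1K\sum_{d\in\operatorname{top}_x(\cS)}u_x(d),\label{eq:utility}\\
\tilde U_x(w_1,\dots,w_M)&:=\sum_{\cS\subseteq\Dret}U_x(\cS)\prod_{d_i\in\cS}w_i\prod_{d_i\notin\cS}(1-w_i).\label{eq:extension}
\end{align}
The objective is the average $\tilde U:=\frac1N\sum_{x\in\Dval}\tilde U_x$. The main theorem of~\cite[Section~2.1 and Appendix~A]{lyu2023} says that, if the utilities take $V$ possible values, then the whole gradient of $\tilde U$ at any $w\in[0,1]^M$ can be computed exactly in time
\begin{equation}
\cO\bigl(N(M\log M+MK^2+MKV)\bigr).\label{eq:old}
\end{equation}
Here and below, an arithmetic operation, a comparison, or a lookup of a score or utility takes unit time.

\header{Proofs based on marginal contributions} The original proof asks what happens when $d_i$ is added to a subset $\cS$. If $|\cS|<K$, it fills an empty place. Otherwise it may evict another data point, whose utility must be tracked. Each case is then summed with the help of probability tables. Recent exact algorithms for nearest-neighbor games start from the same distinction, including those of Zhang et al.~\cite{zhang2026} for Banzhaf values and of Z.~Lyu and Peng~\cite{lyupeng2026} for Shapley values. The latter handle real targets by summing utilities over groups of subsets instead of counting subsets by utility, as our stack does implicitly. Both papers treat non-additive utilities, which we do not. Like the Shapley recursion of Jia et al.~\cite{jia2019}, they weight a subset only by its size, whereas the weights $w_i$ here are arbitrary.

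\header{Differentiating a program} Another route is to find a short program for $\tilde U_x$ and differentiate it in reverse mode. This principle is classical~\cite{baur1983}, and gradient computations have been used for attribution in query answering~\cite{abramovich2025} and in decision trees~\cite{li2026}. Heidari et al.~\cite{heidari2026} likewise read data values off a tensor-train representation of a set function. For our problem, one could obtain a program from the known algorithms for top-$K$ probabilities in probabilistic databases~\cite{zhangchomicki2008,li2009} and then apply~\cite{baur1983}. We observe that no such probability calculation is needed, because the retrieval procedure itself is a suitable program once it is written with a stack. The fractional version of this stack is the differentiable stack that Joulin and Mikolov~\cite{joulin2015} use as a memory for recurrent networks. We use none of these works as a black box. Our contributions are the following:

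\begin{itemize}[leftmargin=*]
\item We show that a differentiable stack evaluates the multilinear extension~\eqref{eq:extension} exactly. This gives a two-step proof of the main theorem of~\cite{lyu2023}, with a better running time and no restriction on the utility values (Section~\ref{sec:exact}).
\item We give a short proof of the accompanying $\epsilon$-approximation, whose cost drops from $\cO(NK^2V)$ to $\cO(NK^2)$ (Section~\ref{sec:approx}).
\item We work through an example and identify the parts of the original proof that are no longer needed (Section~\ref{sec:evaluation}).
\end{itemize}

\section{Algorithms for Computing the Gradient}

Write $G(x,w_i):=\partial\tilde U_x/\partial w_i$. Since
\begin{equation}
\frac{\partial\tilde U}{\partial w_i}=\frac1N\sum_{x\in\Dval}G(x,w_i),\label{eq:average}
\end{equation}
we can treat one validation tuple at a time. We fix $x$, number the data points and their weights from best rank to worst, and abbreviate $u_i:=u_x(d_i)$.

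\subsection{Exact Gradient Calculation with a Stack}
\label{sec:exact}

Start with a stack of $K$ zeros. Visit $d_M,\dots,d_1$ in turn, and push $u_i$ whenever $d_i\in\cS$, letting the bottom entry fall out. At the end, the mean of the stack is $U_x(\cS)$. The main idea is to run this procedure with fractional memberships $w_i$. We write $y[k]$ for the $k$th entry of $y\in\mathbb{R}^K$, and set
\[
\push_i(y):=(u_i,\,y[1],\dots,y[K-1]),\qquad \pop(y):=(y[2],\dots,y[K],\,0).
\]

\begin{definition}{(\textbf{Push Pass and Pop Pass})}
The vectors $q_{M+1},\dots,q_1$ and $a_1,\dots,a_{M+1}$ in $\mathbb{R}^K$ are given by
\begin{align}
q_{M+1}&=(0,\dots,0), & q_i&=(1-w_i)\,q_{i+1}+w_i\push_i(q_{i+1}),\label{eq:push}\\
a_1&=(\tfrac1K,\dots,\tfrac1K), & a_{i+1}&=(1-w_i)\,a_i+w_i\pop(a_i).\label{eq:pop}
\end{align}
\end{definition}

\begin{theorem}
\label{thm:exact}
For all real utilities and all $w\in[0,1]^M$, we have $\tilde U_x(w)=\ip{a_1}{q_1}$ and
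\begin{equation}
G(x,w_i)=\ip{a_i}{\push_i(q_{i+1})-q_{i+1}}\qquad(1\le i\le M).\label{eq:gradient}
\end{equation}
Consequently, the whole gradient of $\tilde U$ can be computed exactly in time $\cO(N(M\log M+MK))$.
\end{theorem}
\begin{proof}See Appendix~\ref{app:exact}.\end{proof}

This time is within the bound~\eqref{eq:old} for every $K$ and $V$, so Theorem~\ref{thm:exact} contains the main theorem of~\cite{lyu2023}.

\subsection{\texorpdfstring{$\epsilon$}{Epsilon}-approximation Algorithm by Truncating the Corpus}
\label{sec:approx}

Lyu et al.\ also observe that data points far down the ranking can be dropped at a small additive error~\cite[Section~2.2]{lyu2023}. We follow their idea with an explicit cutoff. In this subsection, the utilities lie in $[0,1]$ and $0<\epsilon<1$.

\begin{definition}{(\textbf{Cutoff})}
Let $\tau:=2K+2\ln(2/\epsilon)$. The \textbf{cutoff} $b$ of the tuple $x$ is the first index with $w_1+\dots+w_b\ge\tau$, or $M$ if there is none. For $i\le b$, let $\hat G(x,w_i)$ be the exact partial derivative for the corpus $\{d_1,\dots,d_b\}$. For $i>b$, let $\hat G(x,w_i):=0$.
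\end{definition}

\begin{theorem}
\label{thm:truncate}
For every $i$, we have $|\hat G(x,w_i)-G(x,w_i)|\le\epsilon$. The average of $\hat G(x,w_i)$ over $\Dval$ is therefore within $\epsilon$ of $\partial\tilde U/\partial w_i$.
\end{theorem}
\begin{proof}See Appendix~\ref{app:truncate}.\end{proof}

\begin{theorem}
\label{thm:cost}
If all weights are at least $\lambda>0$, then every cutoff is at most $B:=\lceil\tau/\lambda\rceil$, and the approximate gradient takes time $\cO(N(B\log B+BK))$. For fixed $\lambda$ and $\epsilon$, we have $B=\cO(K)$ and the time is $\cO(NK^2)$.
\end{theorem}
\begin{proof}See Appendix~\ref{app:cost}.\end{proof}

Like the bound $\cO(NK^2V)$ of~\cite{lyu2023}, this one excludes the retriever's work in finding the $B$ best data points and the cost of writing out zero entries.

\section{Evaluation of the Proof}
\label{sec:evaluation}

We trace the two passes on a small instance in Section~\ref{sec:example} and compare the argument with the original one in Section~\ref{sec:comparison}.

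\subsection{A Worked Example}
\label{sec:example}

\headerl{Setup} Take $M=3$, $K=2$, utilities $(1,0,1)$ and all weights equal to $\frac12$.

\headerl{Results and discussion} Equations~\eqref{eq:push}--\eqref{eq:gradient} give the following values.
\begin{center}
\begin{tabular}{ccccr}
\toprule
$i$ & $q_{i+1}$ & $\push_i(q_{i+1})$ & $a_i$ & $G(x,w_i)$\\
\midrule
1 & $(1/4,\,1/4)$ & $(1,\,1/4)$ & $(1/2,\,1/2)$ & $3/8$\\
2 & $(1/2,\,0)$ & $(0,\,1/2)$ & $(1/2,\,1/4)$ & $-1/8$\\
3 & $(0,\,0)$ & $(1,\,0)$ & $(3/8,\,1/8)$ & $3/8$\\
\bottomrule
\end{tabular}
\end{center}
Expanding~\eqref{eq:extension} directly gives $\tilde U_x=\frac12(w_1+w_3-w_1w_2w_3)$, whose partial derivatives agree with the last column. The entry for $d_2$ is negative because $d_2$ can evict the useful point $d_3$.

\subsection{Comparison with the Original Proof}
\label{sec:comparison}

\headerl{Setup} The proof in~\cite[Appendix~A]{lyu2023} builds three tables. Two hold the Poisson-binomial probabilities $P_k(1,i)$ and $P_k(i,M)$ of keeping exactly $k$ points of a prefix or a suffix. The third holds the probability $B_k(i,e)$ that the $k$th kept point of a suffix has utility $e$. The cases $|\cS|<K$ and $|\cS|\ge K$ then lead to two different double sums over these tables.

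\headerl{Results and discussion} Our proof has none of these steps. The initial zeros make small subsets behave like large ones, which removes the case distinction and the suffix table. An evicted point falls off the stack without being identified, which removes the table indexed by utility values and the assumption that there are finitely many of them. One inner product replaces the two double sums. In hindsight, our vectors are aggregates of the original tables:
\[
q_i[k]=\sum_e e\,B_k(i,e),\qquad a_i[k]=\frac1K\sum_{j=0}^{K-k}P_j(1,i-1).
\]
The proof never needs this interpretation. It examines retrieval only at weights in $\{0,1\}$, where nothing is random.

\section{Conclusion}

The exact gradient theorem of Lyu et al.\ follows from two facts about a stack: a push is affine, and a pop is the transpose of its linear part. The resulting algorithm takes $\cO(MK)$ operations per validation tuple after sorting, for arbitrary real utilities. We have not revisited the separate results of~\cite{lyu2023} on Monte Carlo estimation and grouped corpora, or its experiments.

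\appendix

\section{Exact Gradient Calculation with a Stack}
\label{app:exact}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
(1) \textit{The push pass computes the value.} Let $f(w):=\ip{a_1}{q_1}$. If $w$ is the indicator vector of a set $\cS$, then~\eqref{eq:push} pushes the utilities of the members of $\cS$, worst rank first. So $q_1$ lists the utilities of $\operatorname{top}_x(\cS)$, padded with zeros, and $f(w)=U_x(\cS)$.

Each $\push_i$ is an affine map. By downward induction on $i$, the vector $q_i$ therefore depends only on $w_i,\dots,w_M$ and is affine in each of them separately. Hence $f=(1-w_i)\,f|_{w_i=0}+w_i\,f|_{w_i=1}$ for every $i$. Expanding $f$ in this way in all $M$ variables gives the sum~\eqref{eq:extension}, so $f=\tilde U_x$.

\medskip
(2) \textit{The pop pass computes the derivatives.} For all $a,y\in\mathbb{R}^K$, the definitions give $\ip{a}{\push_j(y)}=u_j\,a[1]+\ip{\pop(a)}{y}$. With~\eqref{eq:push} and~\eqref{eq:pop}, this yields
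\[
\ip{a_j}{q_j}=w_ju_j\,a_j[1]+\ip{a_{j+1}}{q_{j+1}}.
\]
Applying this identity for $j=1,\dots,i-1$ and then substituting~\eqref{eq:push} for $q_i$, we get
\[
\tilde U_x=\sum_{j<i}w_ju_j\,a_j[1]+\ip{a_i}{(1-w_i)\,q_{i+1}+w_i\push_i(q_{i+1})}.
\]
None of $a_1,\dots,a_i,q_{i+1}$ depends on $w_i$, so differentiating with respect to $w_i$ gives~\eqref{eq:gradient}.

\medskip
For each of the $N$ tuples, sorting takes time $\cO(M\log M)$, and \eqref{eq:push}, \eqref{eq:pop} and~\eqref{eq:gradient} take time $\cO(K)$ for each $i$. Averaging as in~\eqref{eq:average} gives the gradient of $\tilde U$ in the stated time.
\end{proof}

Algorithm~\ref{alg:exact} restates the two passes in the original numbering of the corpus.

\begin{algorithm}[ht]
\caption{Exact Gradient by a Push Pass and a Pop Pass}
\label{alg:exact}
\begin{algorithmic}
\STATE \textbf{Input:} corpus $\Dret$, validation set $\Dval$, weights $w_1,\dots,w_M$, depth $K$
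\STATE \textbf{Output:} $g=\nabla\tilde U(w)$
\STATE $g\leftarrow(0,\dots,0)$
\FOR{$x\in\Dval$}
\STATE sort the corpus for $x$ as $d_{\pi_1},\dots,d_{\pi_M}$, best first, and set $u_i\leftarrow u_x(d_{\pi_i})$ for all $i$
\STATE $q\leftarrow(0,\dots,0)$;\quad $a\leftarrow(1/K,\dots,1/K)$
\FOR{$i=M,\dots,1$}
\STATE $\Delta_i\leftarrow\push_i(q)-q$;\quad $q\leftarrow q+w_{\pi_i}\Delta_i$
\ENDFOR
\FOR{$i=1,\dots,M$}
\STATE $g_{\pi_i}\leftarrow g_{\pi_i}+\ip{a}{\Delta_i}/N$;\quad $a\leftarrow a+w_{\pi_i}(\pop(a)-a)$
\ENDFOR
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Proofs and Details for the Approximation}

\subsection{Details of Theorem~\ref{thm:truncate}}
\label{app:truncate}

\begin{proof}
If $b=M$, then $\hat G=G$. Otherwise $w_1+\dots+w_b\ge\tau$. Let $\cH:=\{d_1,\dots,d_b\}$, let $\cS$ contain each $d_j$ independently with probability $w_j$, and let $X:=|\cS\cap\cH|$. Differentiating~\eqref{eq:extension} gives
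\[
G(x,w_i)=\mathbb{E}\bigl[U_x(\cS\cup\{d_i\})-U_x(\cS\setminus\{d_i\})\bigr].
\]
Intersecting both sets with $\cH$ turns this expression into $\hat G(x,w_i)$, including when $i>b$. If $X>K$, both sets have at least $K$ members in $\cH$, so the intersection changes neither utility. In any case it changes each by at most $1$. By Markov's inequality and independence,
\[
|\hat G(x,w_i)-G(x,w_i)|\le 2\Pr[X\le K]\le 2^{K+1}\,\mathbb{E}\bigl[2^{-X}\bigr]
=2^{K+1}\prod_{j\le b}\Bigl(1-\frac{w_j}{2}\Bigr).
\]
The right side is at most $2^{K+1}e^{-\tau/2}=(2/e)^K\epsilon\le\epsilon$. The claim about the average follows from~\eqref{eq:average} and the triangle inequality.
\end{proof}

This argument applies to every utility with values in $[0,1]$ that depends only on $\operatorname{top}_x(\cS)$.

The event $X>K$ keeps one data point in reserve because the derivative also tests the removal of $d_i$. It would not suffice to require that the dropped points are rarely retrieved, as a literal reading of~\cite[Definition~2.1]{lyu2023} does. For $K=1$, $M=2$ and $u=w=(1,1)$, the point $d_2$ is never retrieved, yet dropping it changes $G(x,w_1)$ from $0$ to $1$. The more conservative Chernoff rule in~\cite[Appendix~B]{lyu2023} does not place the boundary at $d_1$ in this example.

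\subsection{Details of Theorem~\ref{thm:cost}}
\label{app:cost}

\begin{proof}
Either $M\le B$, or $w_1+\dots+w_B\ge B\lambda\ge\tau$. In both cases $b\le B$. For each tuple, we sort its $\min(B,M)$ best data points, find $b$ by a running sum, and run the two passes on $d_1,\dots,d_b$. This takes time $\cO(B\log B+BK)$. For fixed $\lambda$ and $\epsilon$, the definition of $\tau$ gives $B=\cO(K)$, so the total is $\cO(NK^2)$.
\end{proof}

\end{document}
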